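# CONVEX REGIONS FOR CONSTRAINED CLASSIFICATION WITH TWO BIOMARKERS: LIMIT THEORY BEYOND THE CUBE ROOT

Claude

*Autonomous unpublished manuscript*

When a disease has several subtypes, the optimal diagnostic test is often negative on a convex region rather than on a half-plane. For two biomarkers, we study the test that maximizes empirical sensitivity at controlled specificity over all convex regions, without smoothing or tuning. We assume that the optimal region is convex with a smooth boundary that is not flat throughout, together with tail and margin conditions. At each point of positive curvature, the estimated boundary is shown to converge at rate $n^{-2/7}$ to a universal stationary process. On compact arcs of positive curvature, the uniform error has exact order $(\log n/n)^{2/7}$. This is the rate conjectured by Hartigan for convex density contours, which are covered as a special case. The loss in predictive performance is asymptotically nonrandom and equals $n^{-4/7}$ times a boundary integral. The systematic over-optimism of the apparent sensitivity is eight times this loss. Both can be estimated, with vanishing relative error, from three fits to the training data.

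*Keywords and phrases:* Convex set, Excess mass, Minimum volume set, Neyman–Pearson classification, Over-optimism.

## 1. Introduction

A diagnostic test is commonly required to hold a prescribed specificity and is then judged by its sensitivity. The best such test thresholds the likelihood ratio (McIntosh and Pepe, 2002). To avoid modeling that ratio, one may maximize an estimate of sensitivity directly over a class of tests (Meisner et al., 2021). Huang and Sanda (2022) developed the limit theory of this strategy for linear combinations, extending Kim and Pollard (1990). The coefficient converges at rate $n^{-1/3}$ and the performance at rate $n^{-2/3}$. Two of the questions they left open are our subject. One is to go beyond linear combinations, which can fail for heterogeneous diseases; they expected selection or regularization to be needed. The other is to estimate predictive performance from the training data.

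Heterogeneity points to a specific class of tests. If each subtype follows its own logistic model against the controls, the likelihood ratio is a positive sum of exponentials of linear functions, and so is convex. The optimal test is then negative on a convex set. Equivalently, it is positive when at least one of possibly infinitely many linear rules is positive. Optimizing over all convex sets requires neither the number of subtypes nor subtype labels.

Estimators of this kind have a long history in the related problem of density contours. Hartigan (1987) studied the planar convex estimator and conjectured the rate $(\log n/n)^{2/7}$ in Hausdorff distance; see Polonik (1995). Polonik (1995, 1997) obtained the upper bound $n^{-2/7}$ for the measure of the symmetric difference. Tsybakov (1997) and Mammen and Tsybakov (1999) established minimax rates for level sets and for classification. Limit distributions are available for smaller classes, on which the rate is the cube root: Nolan (1991) treated ellipsoids, and Berthet and Einmahl (2022) gave a general theory for such classes of convex sets. To our knowledge, no limit distribution or exact risk constant has been found for the class of all convex sets in the plane.

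This article supplies both, for two biomarkers and under the smoothness, tail and margin conditions of Section 3. The argmax theorem does not apply directly, because no single rescaling captures the estimator. Its boundary consists of about $n^{1/7}$ interacting pieces, tied together by convexity and by the specificity constraint. We show that each piece converges to the unique solution of a variational problem on the whole line. Averaging over the pieces then makes the performance asymptotically nonrandom, unlike in the linear case. This leads to a simple estimate of the over-optimism. We also confirm Hartigan's rate, with a matching lower bound, for smooth contours of positive curvature.

Section 2 formulates the problem and Section 3 gives the asymptotic theory. Performance estimation is treated in Section 4, and limitations in Section 5. The Appendices contain the proofs.

## 2. The problem and empirical utility maximization

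Let $P_1$ and $P_0$ be the distributions of a pair of biomarkers among cases and controls, with densities $p_1$ and $p_0$. The pair may also consist of two prespecified scores. A test is identified with the closed convex set $K\subset\mathbb R^2$ on which it is negative. Its specificity is $P_0(K)$ and its sensitivity is $1-P_1(K)$.

### 2.1. Optimal convex region

Fix a specificity level $\rho\in(0,1)$. Suppose that, for some $\lambda>0$, the set
$$K_*=\{x:g(x)\ge0\},\qquad g=\lambda p_0-p_1,$$
is convex and has $P_0(K_*)=\rho$. By the Neyman–Pearson lemma it is optimal among all tests. A learned test misses the level $\rho$ slightly, so we convert the discrepancy into sensitivity at the slope $\lambda$ of the optimal ROC curve. Performance and performance deficiency are thus
$$\phi(K)=1-P_1(K)+\lambda\{P_0(K)-\rho\},\qquad \Delta(K)=\phi(K_*)-\phi(K)=\int_{K\triangle K_*}|g|.$$

### 2.2. Empirical utility maximization

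Let $\hat P_1$ and $\hat P_0$ be the empirical distributions of independent samples of $n_1$ cases and $n_0$ controls. The estimator $\hat K$ is any measurable solution of
$$\max_{K\text{ closed, convex}}\ 1-\hat P_1(K)\quad\text{subject to}\quad\hat P_0(K)\ge\rho.\tag{1}$$
The maximum $\hat\phi$ is the apparent sensitivity.

### 2.3. Related problems

Let $\tilde K$ be any measurable maximizer, over the same sets, of
$$L(K)=\lambda\hat P_0(K)-\hat P_1(K).$$
This is the natural estimator when the cost ratio $\lambda$ is given. With $G=\lambda(\hat P_0-P_0)-(\hat P_1-P_1)$ and $N(K)=G(K)-G(K_*)$, we have
$$L(K)-L(K_*)=N(K)-\Delta(K).\tag{2}$$

We also allow $P_1$ to be a known locally finite measure. In that case we write $n_1=\infty$ and $\hat P_1=P_1$. For Lebesgue measure, $\hat K$ is the minimum area convex set holding a fraction $\rho$ of the sample, and $\tilde K$ is the excess mass estimator of a density contour.

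## 3. Asymptotic theory

Write $n=n_0$. Throughout, $K_n$ stands for either $\hat K$ or $\tilde K$.

### 3.1. Uniform convergence rate

**CONDITION 1** (Sample sizes). Either $n_1/n_0$ has a finite positive limit, or $n_1=\infty$.

**CONDITION 2** (Densities). The densities are continuous, $p_0+p_1>0$ everywhere, and each sampled density is $O(|x|^{-7})$ as $|x|\to\infty$.

**CONDITION 3** (Boundary). The set $K_*$ is convex with $P_0(K_*)=\rho$. Near $\partial K_*$, the function $g$ is twice continuously differentiable and $\nabla g\neq0$. The curvature $\kappa$ of $\partial K_*$ is not identically zero.

**CONDITION 4** (Margin). There is a constant $C$ such that $P_0(|g|\le sp_0)\le Cs$ for all $s>0$.

**REMARK 1.** Let the controls be standard normal, and let the cases be a finite mixture of normals with identity covariance whose means span the plane. Then Conditions 2–4 hold for every $\rho$. Indeed, $p_1/p_0$ has a positive definite Hessian, which gives Condition 3 with $\kappa>0$. At distance $r$ from a fixed interior point of $K_*$, convexity bounds the radial derivative of $p_1/p_0$ below by $c/r$ wherever the ratio is close to $\lambda$. Integration in polar coordinates gives Condition 4.

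Call a compact arc of $\partial K_*$ *regular* if it has positive length and $\kappa>0$ on it.

**THEOREM 3.1.** *Under Conditions 1–4, for each regular arc $A$,*
$$(n/\log n)^{2/7}\sup_{x\in A}\operatorname{dist}(x,\partial K_n)$$
*is bounded in probability away from both $0$ and $\infty$. If $K_*$ is bounded and $\kappa>0$ everywhere, the same holds with the supremum replaced by the Hausdorff distance between $K_n$ and $K_*$.*

### 3.2. The limit process

Let $W$ be standard white noise on the $(y,t)$ plane. Indexed by the convex subsets of any rectangle, it has a version that is continuous in the area of the symmetric difference. Call $w:\mathbb R\to\mathbb R$ a *path* if $y^2/2+w(y)$ is convex. For a bounded interval $I$, put
$$W_I(w)=W\{y\in I,\ w(y)\le t-y^2/2<0\}-W\{y\in I,\ 0\le t-y^2/2<w(y)\},$$
$$Z_I(w)=W_I(w)-\tfrac12\int_Iw(y)^2\,dy.$$
Here $W_I(w)$ is the difference of the values of $W$ at two truncated epigraphs, so it is defined for all paths at once.

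A path $w$ is a *ground state* if it has two properties:

* $w(y)=o(y^2)$ as $|y|\to\infty$;
* $Z_I(w)\ge Z_I(w')$ for every bounded $I$ and every path $w'$ equal to $w$ off $I$.

**THEOREM 3.2.** *Almost surely there is exactly one ground state $\mathbb U$. It is stationary and ergodic, and $\Pr\{|\mathbb U(0)|>z\}\le C\exp(-cz^{7/2})$. Moreover,*
$$E\,\mathbb U(0)=0,\qquad q\equiv\tfrac12E\,\mathbb U(0)^2>0,\qquad E\,W_{[0,1]}(\mathbb U)=8q.$$

The law of $\mathbb U(0)$ takes the place of Chernoff's distribution. For Brownian motion with parabolic drift, the counterpart of the factor 8 is 4; see Janson (2013).

The process $\mathbb U$ is a convexity-constrained relative of the random interfaces studied by Dembin, Elboim and Peled (2025). The uniqueness proof borrows two ideas: stretches of weak noise, as in E et al. (2000), and local tilting of the noise, as in Aizenman and Wehr (1990).

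### 3.3. Weak convergence and predictive performance

At $x\in\partial K_*$ put $v_n=\lambda^2p_0(x)/n_0+p_1(x)/n_1$. Where $\kappa>0$, define
$$h=\left(\frac{\kappa\,v_n^2}{|\nabla g|^4}\right)^{1/7},\qquad \ell=(h/\kappa)^{1/2}.\tag{3}$$
These are of orders $n^{-2/7}$ and $n^{-1/7}$.

**THEOREM 3.3.** *Suppose that Conditions 1–4 hold and $\kappa(x)>0$. Take Cartesian coordinates with origin $x$, first axis tangent to $\partial K_*$, and second axis pointing into $K_*$. Let $u_n$ and $u_*$ be the functions whose graphs are the lower boundaries of $K_n$ and $K_*$. Then*
$$y\mapsto h^{-1}\{u_n(\ell y)-u_*(\ell y)\}$$
*converges in distribution to $\mathbb U$, for the topology of locally uniform convergence. At finitely many distinct such points, the convergence is joint and the limits are independent.*

The limit depends on the populations only through two scale factors. It is the same with and without the specificity constraint.

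Now define, with integration by arc length,
$$D_n=q\int_{\partial K_*}\kappa^{2/7}\,v_n^{4/7}\,|\nabla g|^{-1/7},\qquad \pi_n=\frac{\lambda}{\lambda+n_0/n_1}.$$

**THEOREM 3.4.** *Under Conditions 1–4, $n^{4/7}D_n$ has a finite positive limit, and*
$$\Delta(K_n)/D_n\to1,\qquad N(K_n)/D_n\to8$$
*in probability. For the constrained estimator,*
$$\hat\phi=\phi(K_*)+G(K_*)+7D_n+o_p(n^{-4/7}),\tag{4}$$
$$\rho-P_0(\hat K)=(\hat P_0-P_0)(K_*)+8\pi_nD_n/\lambda+o_p(n^{-4/7}).\tag{5}$$

The boundary may be unbounded and may contain flat parts, which contribute nothing to $D_n$.

**REMARK 2.** Deforming $K_*$ by a small bump on a regular arc shows that the best sensitivity at specificity $\rho+e$ is $\phi(K_*)-\lambda e+O(e^2)$. By (5), $\Delta(\hat K)$ is therefore, up to $O_p(n^{-1})$, the sensitivity lost against the best test with the same true specificity as $\hat K$.

## 4. Estimating predictive performance

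By Theorem 3.4, the apparent sensitivity exceeds $\phi(\hat K)$ by $G(K_*)+8D_n+o_p(n^{-4/7})$. The first term is the mean-zero sampling error that even a known optimal test would incur. The second is the systematic over-optimism, and it can be removed without estimating any density or curvature.

Take the sample sizes to be even and split each sample into halves. Let $\hat\phi_1$ and $\hat\phi_2$ be the apparent sensitivities from solving (1) on the two halves. Set
$$\hat D=\frac{(\hat\phi_1+\hat\phi_2)/2-\hat\phi}{7(2^{4/7}-1)}.$$

**COROLLARY 4.1.** *Under Conditions 1–4, $\hat D/\Delta(\hat K)\to1$ in probability, and*
$$\hat\phi-8\hat D=\phi(\hat K)+G(K_*)+o_p(n^{-4/7}).$$

Rescaling a subsample estimate of optimism by its known rate was proposed for linear classifiers by Huang (2026). In the present problem a single split suffices, and it recovers the realized deficiency.

## 5. Discussion

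With two biomarkers, empirical utility maximization over all convex regions needs no regularization. Its deficiency has order $n^{-4/7}$, against $n^{-2/3}$ for a linear rule. The latter order, however, is measured from the best linear rule, whose own deficiency is a positive constant under Condition 3.

The theory has three limitations. It is restricted to the plane: with three or more biomarkers the entropy integral of convex sets diverges, and our argument also uses the fact that the boundary is a curve. It assumes that the optimal region is convex. Finally, we have no closed form for $q$ or for the law of $\mathbb U(0)$, and we have not studied finite-sample accuracy. Corollary 4.1 does not require $q$.

## APPENDIX A: PROOFS OF RESULTS IN SECTION 3.1

Positive constants $c,C$ do not depend on $n$ or on the location along a given arc. We abbreviate "with probability tending to one" as w.h.p., and van der Vaart and Wellner (1996) as VW. Let $m=\lceil n\rho\rceil$. Directly from (1),
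$$L(\hat K)\ge L(K)\quad\text{if $K$ contains at least $m$ controls and no more than $\hat K$ does.}\tag{6}$$

### Local coordinates

A convex set lies between the graph of a convex function and that of a concave one. A *chart* is a regular arc of the lower boundary $u_*$ of $K_*$ that has no vertical tangent. Upper arcs are treated by reflection. Up to rotations, every regular arc is a finite union of charts.

At a point $(s,u_*(s))$ of a chart, define $h,\ell$ by (3), with $u_*''(s)$ in place of $\kappa$ and $\gamma=\partial_2g$ in place of $|\nabla g|$. Introduce coordinates $(y,t)$ by the affine map
$$(y,t)\mapsto\big(s+\ell y,\ u_*(s)+u_*'(s)\ell y+ht\big),$$
and measure $L$ in units of $\gamma h^2\ell=(v_nh\ell)^{1/2}\asymp n^{-5/7}$.

Then $u_*$ becomes a function $b$ with $b(0)=b'(0)=0$, and $g$ becomes a density $g_n$. The noise $G$ becomes $W_n=W_{n,0}+W_{n,1}$, the sum of its control and case parts. We work on $|y|\le n^{1/14}$, $|t|\le2n^{1/7}$. There, uniformly over the chart,
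$$b''\to1,\qquad g_n/\{t-b(y)\}\to1.$$

A path is now a function $w$ with $b+w$ convex, and it represents the set above the graph of $b+w$. Let $Q_I(w)$ be the rescaled deficiency over $I$. For large $n$,
$$\tfrac12\le b''\le2,\qquad \tfrac14\int_Iw^2\le Q_I(w)\le\int_Iw^2.$$
The model of Section 3.2 also satisfies these inequalities.

Put $B_H=[-\sqrt H,\sqrt H]\times[-H,H]$. For a set function $F$, let $\|F\|_H$ be the supremum of $|F|$ over convex subsets of $B_H$.

A *modification in $B_H$* replaces $w$ by a path $w'$ such that the region between the graphs of $b+w$ and $b+w'$ lies in $B_H$. The whole set remains convex, and modifications over disjoint intervals can be combined. The *gain* is the resulting increase in the objective. By (2),
$$\text{gain}\ge Q(w)-Q(w')-2\|W_n\|_H,\tag{7}$$
with $Q$ taken over the base of $B_H$.

**LEMMA A.1.** *Let $w$ be a path.*

(i) *If $|w|\le H$ on $[a,a+\sqrt H]$, some path equals $w$ to the left of $a$, equals $0$ to the right of $a+16\sqrt H$, and is bounded by $65H$ in between. The mirror statement also holds.*

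(ii) *If $|w(y)|\ge H$, then $\int_{|z|\le\sqrt H/2}w(y+z)^2dz\ge cH^{5/2}$.*

(iii) *There are absolute constants $c_0,\varepsilon_0>0$, and $C_\varepsilon\ge1$ for each $\varepsilon\le\varepsilon_0$, with the following property. If $|w(y)|-\varepsilon y^2$ attains a positive maximum at $y_0$ and $H=|w(y_0)|$, then some modification in $B_{C_\varepsilon H}$ lowers $Q$ by at least $c_0H^{5/2}$.*

*Proof.* (i) Let $r=\sqrt H$. Join the graph of $b+w$ at $a$ to that of $b$ at $a+16r$ by a chord. The left derivative of $b+w$ at $a$ is at most its mean slope on $[a,a+r]$, hence at most $b'(a)+3r$. The slope of the chord lies between
$$b'(a)+4r-r/16\quad\text{and}\quad b'(a+16r)-4r+r/16.$$
So the new function is convex. The chord is within $H+2(16r)^2/8=65H$ of $b$.

(ii) The function $f(z)=w(y+z)+z^2$ is convex, so $f(0)\le\{f(z)+f(-z)\}/2$ and $-f(0)\le f(2z)-2f(z)$. Let $r=\sqrt H/2$ and average over $|z|\le r/2$. This gives
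$$H\le\frac5{2r}\int_{-r}^r|f|\le\frac5{2r}\int_{-r}^r|w(y+z)|\,dz+\frac5{12}H.$$
Now apply the Cauchy–Schwarz inequality.

(iii) Let $r=\sqrt H$, $I_j=[y_0-40jr,y_0+40jr]$ and $E_j=\int_{I_j}w^2$ for $1\le j\le J$. Take $\varepsilon_0=(120J)^{-2}$. Since $\varepsilon y_0^2\le H$, maximality gives, on $I_J$,
$$|w(y)|\le H+\varepsilon(y^2-y_0^2)\le H(1+40J\sqrt\varepsilon)^2\le2H.$$
With (ii), it follows that $cH^{5/2}\le E_1\le E_J\le320JH^{5/2}$. Given $\tau>0$, we can therefore fix $J$ so large that $E_{j+1}\le(1+\tau)E_j$ for some $j<J$.

In the left component of $I_{j+1}\setminus I_j$, let $a$ be at distance $2r$ from the left end. Put $H'=\max_{[a,a+2r]}|w|\le2H$. By (ii), $H'^{5/2}\le C\tau E_j$. By (i), we can pass from $w$ to $0$ inside this component, adding at most $CH'^{5/2}$ to $Q$. Do the same on the right.

The new path vanishes on $I_j$, so $Q$ falls by at least $E_j/4-C\tau E_j$. Fix $\tau$ small enough that this exceeds $E_j/8$. All changes occur at $|y|\le(\varepsilon^{-1/2}+40J)r$, where both paths are bounded by $130H$ on the modified interval. ∎

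Suppose that two paths are both bounded by $H+\varepsilon_0y^2$. Two applications of (i) give a path that *splices* the first, on the left, to the second, on the right, over $|y|\le16\sqrt{2H}$. Its objective differs from that of an abrupt switch at $0$ by at most
$$C(H^{5/2}+\|W_n\|_{CH}).\tag{8}$$

### Empirical process bounds

We use three standard facts.

* Under Lebesgue measure, the convex subsets of the unit square have $L_2$ bracketing entropy at most $C/\epsilon$ (VW, Corollary 2.7.9).
* For functions bounded by 1 with $L_2$ norms at most $\sigma$, the expected supremum of the empirical process is at most $CJ\{1+J/(\sigma^2\sqrt n)\}$. Here $J=\int_0^\sigma\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon$ (VW, Lemma 3.4.2).
* If $S$ is the supremum of the absolute centered sums over such a class, then $\Pr(S>ES+z)\le\exp\{-cz^2/(n\sigma^2+ES+z)\}$ (Bousquet, 2002).

Let a set $B$ be covered by parallelograms $\Pi_j$, on which the sampled densities are at most $\bar p_j$. Put
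$$m_j=\bar p_j|\Pi_j|,\qquad \Sigma=\sum_jm_j^{1/3},\qquad N_B(K)=G(K\cap B)-G(K_*\cap B).$$
By Condition 2, the cover of the plane by unit squares has $\Sigma<\infty$.

**LEMMA A.2.** *For covers with $\Sigma$ bounded by a fixed constant, and $n^{-1}\le\delta\le1$,*
$$E\sup_{\Delta(K)\le\delta}|N_B(K)|\le Cn^{-1/2}\delta^{1/8}(\Sigma^{3/4}+\delta^{1/8}).\tag{9}$$
*Also $\sup_K|G(K)|=O_p(n^{-1/2})$. Both statements hold for each sample's part of $G$. For $H\ge1$ and $z>0$, $E\|W_{n,d}\|_H\le CH^{3/4}$ and*
$$\Pr(\|W_{n,d}\|_H>CH^{3/4}+z)\le\exp\{-c\min(z^2H^{-3/2},\,zn^{2/7})\}.\tag{10}$$

*Proof.* By affine invariance, the convex subsets of $\Pi_j$ have entropy at most $C\sqrt{m_j}/\epsilon_j$, and one bracket suffices if $\epsilon_j^2\ge m_j$. Take $\epsilon_j^2=\epsilon^2m_j^{1/3}/\Sigma$. The sets $K\cap B$ then have entropy at most $C\Sigma^{3/2}/\epsilon$.

For any set $A$, Condition 4 gives $P_0(A)\le Cs+s^{-1}\int_A|g|$. Hence
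$$P_0(A)\le C\Big(\int_A|g|\Big)^{1/2},\qquad P_1(A)\le\lambda P_0(A)+\int_A|g|.\tag{11}$$
The second fact with $\sigma=C\delta^{1/4}$ now gives (9). With $\sigma=1$ it gives the bound on $G$.

For the local bounds, use the single parallelogram corresponding to $B_H$, with $\sigma^2=Cn^{-3/7}H^{3/2}$ and $J\le C\sigma$. Then apply the third fact. ∎

Apply (10) on a grid of spacing $n^{-1/7}$, for dyadic $H$. A box at any other point lies in a box of comparable size at a grid point. So, w.h.p., the following holds at all points of a chart and for all $1\le H\le n^{1/7}$:
$$\text{each convex subset of $B_H$ has a control count within $n^{2/7}H^{3/4}\log n$ of its mean.}\tag{12}$$

**LEMMA A.3.** *We have $\Delta(K_n)=O_p(n^{-4/7})$. W.h.p., at every point of a chart, the lower boundary of $K_n$ is represented by a path $w_n$ with $|w_n|\le Cn^{1/14}$.*

*Proof.* Let $K^\sigma$ be obtained by adding $\sigma\psi$ to $u_*$, where $\psi\ge0$ is a $C^2$ bump supported in a chart. For small $|\sigma|$, this set is convex and $\Delta(K^\sigma)\le C\sigma^2$. The function $P_0(K^\sigma)$ has a nonzero derivative at $0$. Almost surely, controls leave $K^\sigma$ one at a time as $\sigma$ increases. So $K^\sigma$ contains exactly $m$ controls for some $\sigma=O_p(n^{-1/2})$.

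By (9), $L(K^\sigma)\ge L(K_*)-O_p(n^{-4/7})$. With (2) and (6), this gives
$$\Delta(K_n)\le N(K_n)+O_p(n^{-4/7})=O_p(n^{-1/2}).$$
By (9) and Markov's inequality, the probability that some $K$ has
$$2^{j-1}<n^{4/7}\Delta(K)\le2^j\quad\text{and}\quad\Delta(K)\le2N(K)$$
is at most $C2^{-7j/8}$, for $2^j\le n^{4/7}$. Summing over large $j$ gives the rate.

Conditions 2 and 4 imply $|g|>0$ almost everywhere. Thus $K_n\to K_*$ in measure on compact sets, in probability. By convexity, the boundaries converge uniformly on compact sets.

Over a slightly larger chart, therefore, $\int w_n^2\le Cn^{5/7}\Delta(K_n)=O_p(n^{1/7})$. Lemma A.1(ii) with $H=n^{1/14}$ completes the proof. ∎

### Restoring the constraint

A modification changes the number of controls in the set. The next lemma undoes that change elsewhere.

**LEMMA A.4.** (i) *Fix $\eta>0$ and $r\ge\max(1,C_1\sqrt\eta)$, with $C_1$ a large constant. Take a nonrandom finite set of points of a chart, which may depend on $n$. W.h.p. the following holds at each of these points where $|w_n|\le\eta$ on $[-r,r]$. For every integer $|j|\le cn^{4/7}\eta r$, some modification in $B_{Cr^2}$ changes the control count by exactly $j$ and loses at most $C\eta^2r+2\|W_n\|_{Cr^2}$.*

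(ii) *For each chart there is $\Gamma_n=O_p(1)$ with the following property. For every integer $|j|\le n^{5/7}/\Gamma_n$, we can modify $K_n$ over the chart so as to change the control count by exactly $j$, lowering $L$ by at most*
$$\Gamma_nn^{-5/7}(1+|j|n^{-4/7}).$$

*Proof.* (i) Use Lemma A.1(i) at both ends to replace $w_n$ by $0$ in the middle of $[-r,r]$. For large $C_1$, this changes the area by at most $3\eta r$.

Then insert $\sigma\psi$, $|\sigma|\le1$, where $\psi\ge0$ is a nonrandom bump supported in $[-r/2,r/2]$. It can be chosen with integral $5\eta r$, height at most $C\eta$, and $|\psi''|\le1/2$. The total area change sweeps out $[-2\eta r,2\eta r]$.

Almost surely the count moves in unit steps with $\sigma$. By (12), it attains every value in the stated range. The loss is bounded by (7).

(ii) Take a large fixed $\eta$ and $r=C_1\sqrt\eta$. Place a number of points of order $n^{1/7}/r$ on the chart, with disjoint boxes $B_{Cr^2}$.

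By Lemmas A.1(ii) and A.3, the fraction of points at which $\max_{[-r,r]}|w_n|>\eta$ is $O_p(1)\eta^{-2}$. By Lemma A.2, the fraction at which $\|W_n\|_{Cr^2}>M$ has expectation $O(1/M)$. Choosing $\eta$ and then $M$, we make both fractions less than $1/4$ with probability arbitrarily close to one. Distribute $j$ over as few of the remaining points as (i) allows. ∎

**LEMMA A.5.** *Fix a chart and $\varepsilon\le\varepsilon_0$. W.h.p., at every point $s$ of the chart,*
$$|w_n(y)|\le H_n(s)+\varepsilon y^2,\qquad \|W_{n,d}\|_H\le CH^{5/2}\ \text{ for }H\ge H_n(s).$$
*Here $H_n(s)=H_n'(s)+O_p(1)$, and the last term does not depend on $s$. For $z\ge1$,*
$$\Pr\{H_n'(s)>z\}\le C\exp\{-c\min(z^{7/2},n^{2/7}z^{5/2})\}.$$

*Proof.* Let $H_n'(s)$ be the supremum of $1$ and of those $H\ge1$ for which
$$\|W_{n,0}\|_{C_\varepsilon H}+\|W_{n,1}\|_{C_\varepsilon H}>c_0H^{5/2}/4.$$
The tail bound follows by summing (10) over dyadic $H$. The bound on $\|W_{n,d}\|_H$ follows from the definition.

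Suppose that the maximum of $|w_n|-\varepsilon y^2$ exceeds $H_n'(s)$, and let $H$ be as in Lemma A.1(iii). By Lemma A.3, $H\le Cn^{1/14}$, so $B_{C_\varepsilon H}$ lies within the range of the local coordinates. By (7), some modification in this box gains at least $c_0H^{5/2}/2$. This is impossible for $\tilde K$.

For $\hat K$, the count changes by at most $Cn^{4/7}H^{3/2}=o(n^{5/7})$, by (12). Fix two disjoint charts in advance, so that one of them is away from $s$. Restore the count there by Lemma A.4(ii). Then (6) gives $H^{5/2}\le C\Gamma_nH^{3/2}$, so $H=O_p(1)$ uniformly in $s$. ∎

### Proof of Theorem 3.1

On a chart, distances between the boundaries are comparable to vertical distances. Apply Lemma A.5 on a grid of spacing $n^{-1/7}$. The largest $H_n(s)$ on the grid is $O_p\{(\log n)^{2/7}\}$, which gives the upper bound. Finitely many rotated charts cover $A$. Under the additional assumptions they cover the whole boundary.

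For the lower bound, let $H=(c_1\log n)^{2/7}$. Place $n^{1/8}$ points, with disjoint boxes $B_{CH}$, on a chart inside $A$. In each box let
$$D=\{0\le y\le\sqrt H,\ H<t-b(y)<2H\}.$$
Suppose $|w_n|\le H$ on the base of the box. Lemma A.1(i), followed by insertion of a bump, gives a modification that passes above $D$ and adds at most $C_2H^{5/2}$ to $Q$. Its gain is at least $H^{5/2}$ on the event
$$W_n(D)\le-(C_2+3)H^{5/2},\qquad \sup_{F\subset B_{CH}\text{ conv.}}|W_n(F\setminus D)|\le H^{5/2}.\tag{13}$$

Replace the sample sizes by independent Poisson variables with the same means, keeping the normalizations. The events (13) in different boxes are then independent, and so are the two parts of each event.

The second part has probability at least $1/2$, since the supremum has mean $O(H^{3/4})$ by the proof of Lemma A.2. The first part holds if the case count in $D$ is at least its mean and the control count is $CH^{7/4}$ standard deviations below its mean. By Stirling's formula, this has probability at least $c\exp(-CH^{7/2})$. For small $c_1$, that is at least $cn^{-1/16}$.

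So (13) fails in all boxes with probability at most $\exp(-cn^{1/16})$. Conditioning on the original sample sizes multiplies this by at most $Cn$. Thus, w.h.p., some box satisfies (13).

In that box, $|w_n|\le H$ would contradict optimality. For $\hat K$, the reason is that the count can be restored on a disjoint chart at a cost of only $O_p(H^{3/2})$. ∎

## APPENDIX B: PROOFS OF RESULTS IN SECTION 3.2

Let $\Lambda_{n,R}(s)$ be the supremum of the gains from modifications of $w_n$ in $B_R$ at the point $s$.

**LEMMA B.1.** *Suppose that $\Lambda_{n,R}(s)\to0$ in probability for every $R$. Then $(W_{n,0},W_{n,1},w_n)$ is asymptotically tight. In any subsequential limit $(W_0,W_1,w)$, the noises are independent and white, with variances $\pi=\lim\pi_n$ and $1-\pi$ per unit area. The path $w$ is a ground state for $W=W_0+W_1$. The limiting noises at distinct points are independent.*

*Proof.* We use the bracketing central limit theorem for classes that change with $n$ (VW, Theorem 2.11.23). It requires convergence of covariances, envelopes that are bounded in $L_2$ and satisfy the Lindeberg condition, $L_2$ equicontinuity, and a bracketing integral that vanishes uniformly at zero.

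On each box, the envelopes are of size $n^{3/14}$ and are supported on sets of probability $O(n^{-3/7})$. The entropy is at most $C/\epsilon$. Continuity of the densities gives the equicontinuity and the stated covariances. Covariances between distinct points are $O(n^{-3/7})$. This proves the claims on the noises.

Lemma A.5 and convexity give tightness of $w_n$. Since $\varepsilon$ is arbitrary in that lemma, any limit satisfies $w(y)=o(y^2)$.

Pass to an almost sure representation along a subsequence, on which $\Lambda_{n,R}\to0$ for every $R$. Write $U_n=b+w_n$ and $U=y^2/2+w$. Let $V$ be a convex function equal to $U$ off a bounded interval $I$.

Choose an interval $[a,a']$ to the left of $I$ on which $U$ is not affine, with $U$ differentiable at both ends. The left derivative of $U_n$ at $a$ tends to $U'(a)$. On $[a,a']$, truncate $U'$ to the range between that left derivative and $U'(a')$. The resulting nondecreasing function has integral $U(a')-U_n(a)+o(1)$.

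The mean of $U'$ on $[a,a']$ lies strictly between $U'(a)$ and $U'(a')$. So mixing with one of the two endpoint constants, with weight $o(1)$, makes the integral exactly $U(a')-U_n(a)$. This gives a convex transition from $U_n$ to $U$ that tends uniformly to $U$.

Do the same on the right of $I$. We obtain modifications of $U_n$, in a fixed box, that converge uniformly to $V$. Their gains are at most $o(1)$. By continuity of $W$, they converge to the gain of $V$ over $U$, which is therefore nonpositive. ∎

### Proof of Theorem 3.2

Events asserting the existence of ground states with Borel properties are analytic, so they are measurable after completion. For the same reason, an almost surely unique ground state is a measurable function of $W$.

*Existence.* Apply Lemma B.1 to $\tilde K$ in the model of Remark 1. For this estimator $\Lambda_{n,R}=0$.

*Bounds.* By scaling, $\|W\|_H$ is distributed as $H^{3/4}\|W\|_1$. The latter norm has Gaussian tails by Borell's inequality. The proof of Lemma A.5 therefore shows that all ground states satisfy
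$$|w(y)|\le H'+\varepsilon_0y^2,\qquad \Pr(H'>z)\le C\exp(-cz^{7/2}).$$
It also gives $\|W\|_H\le CH^{5/2}$ for $H\ge H'$.

*Weak noise.* For $\delta>0$ define
$$\|W\|_\delta^*=\sup_{H\ge\delta}H^{-5/2}\|W\|_H.$$
The ratio tends to zero almost surely as $H\to\infty$, and $W$ is continuous on the compact family of convex subsets of each box. Hence $W$ is a centered Gaussian element of a separable Banach space with this norm. Every ball about the origin then has positive probability.

By Lemma A.1(iii) and (7), for each $\varepsilon\le\varepsilon_0$ there is $\beta_\varepsilon>0$ such that
$$\|W\|_\delta^*<\beta_\varepsilon\quad\Longrightarrow\quad|w(y)|\le\delta+\varepsilon y^2\ \text{ for every ground state }w.\tag{14}$$

*Uniqueness.* The shears
$$S_s(y,t)=(y+s,\ t+sy+s^2/2)$$
preserve area, convexity and $t-y^2/2$, and they translate paths. They move bounded sets to infinity, so their action on white noise is mixing.

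Put $\beta=\beta_{\varepsilon_0}$. By the ergodic theorem, almost surely, for each rational $\delta>0$ there are arbitrarily large positive and negative $s$ with $\|W\circ S_s\|_\delta^*<\beta/2$.

Fix a rectangle $D$ with rational corners, and put $W^\theta(F)=W(F)+\theta|F\cap D|$. For fixed $\theta$ and large $|s|$ as above, we still have $\|W^\theta\circ S_s\|_\delta^*<\beta$. This is because only boxes with $\sqrt H\ge|s|-C$ meet $D$.

Suppose that $\theta<\theta'$. Let $w$ be a ground state for $W^\theta$ whose set contains $D$, and let $w'$ be a ground state for $W^{\theta'}$ whose set misses $D$. Choose two distant points $s$ as above, one on each side of $D$, and let $I$ be the interval between them. By (14) and (8), either path can be spliced into the other at both points, at a cost of at most $C\delta^{5/2}$. Optimality gives
$$Z_I^\theta(w)\ge Z_I^\theta(w')-C\delta^{5/2},\qquad Z_I^{\theta'}(w')\ge Z_I^{\theta'}(w)-C\delta^{5/2}.$$
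Adding these yields $(\theta'-\theta)|D|\le2C\delta^{5/2}$, which is false for small $\delta$.

Thus, almost surely, there is at most one $\theta$ for which $W^\theta$ has two ground states separated by $D$. By Fubini's theorem, this event has probability zero for almost every fixed $\theta$. By the Cameron–Martin theorem, $W^\theta$ and $W$ have equivalent laws, so it has probability zero at $\theta=0$. Any two distinct paths are separated by some such $D$.

This proves uniqueness. Stationarity and ergodicity follow, since $\mathbb U$ is translated by the shears.

*Identities.* Let $\nu=EW_{[0,1]}(\mathbb U)$, which is finite by the bounds above. For $a>0$ and $\theta\in\mathbb R$, put $\Phi(y,t)=(\sqrt a\,y,\ at+\theta)$. Let $\mathbb U'$ be the ground state of the white noise $a^{-3/4}W\circ\Phi$. Then
$$V(y)=\theta+a\,\mathbb U'(y/\sqrt a)$$
is a path that is jointly stationary with $W$. By the ergodic theorem,
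$$R^{-1}Z_{[0,R]}(V)\to a^{1/4}\nu-a^2q-a\theta\,E\mathbb U(0)-\theta^2/2.$$

Splice $V$ into $\mathbb U$ at $0$ and at $R$. By (8) and stationarity, the cost is $O_p(1)$ as $R\to\infty$. So the displayed limit is maximized at $(a,\theta)=(1,0)$. Its two partial derivatives give $\nu=8q$ and $E\mathbb U(0)=0$.

If $q=0$, the zero path would almost surely be a ground state. But a fixed small bump has positive objective with positive probability. Hence $q>0$. ∎

## APPENDIX C: PROOFS OF RESULTS IN SECTIONS 3.3 AND 4

By Lemma B.1 and uniqueness, whenever $\Lambda_{n,R}(s)\to0$ in probability for all $R$,
$$(W_{n,0},W_{n,1},w_n)\rightsquigarrow(W_0,W_1,\mathbb U).\tag{15}$$
The convergence is joint, with independent limits, at finitely many such points. This proves Theorem 3.3 for $\tilde K$.

Write $N_0$ for the control part of $N$.

**LEMMA C.1.** *Suppose that $L(K_n)\ge L(\tilde K)-o_p(n^{-4/7})$. Then every subsequence has a further subsequence along which (15) holds at almost every point of a given chart. Moreover, $n^{4/7}D_n$ has a finite positive limit, and*
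$$\big(\Delta(K_n),N(K_n),N_0(K_n)\big)=(1,8,8\pi_n)D_n+o_p(n^{-4/7}),$$
$$P_0(K_n)-\rho=o_p(n^{-2/7}).$$

*Proof.* *Step 1: local convergence.* Modifications at points spaced $C_Rn^{-1/7}$ apart can be combined. So the sum of $\Lambda_{n,R}$ over any such grid is at most
$$Cn^{5/7}\{L(\tilde K)-L(K_n)\}=o_p(n^{1/7}).$$
Integrating over the offset of the grid gives $\int\Lambda_{n,R}(s)\,ds=o_p(1)$. Hence $\int E\min\{1,\Lambda_{n,R}(s)\}\,ds\to0$. A diagonal choice of subsequence proves the first claim. It suffices to prove the other claims along such subsequences.

*Step 2: averaging over a chart.* Consider the contributions of the boundary over $[s,s+n^{-1/7})$ to
$$n^{5/7}\Delta(K_n),\quad n^{5/7}N(K_n),\quad n^{5/7}N_0(K_n),\quad n^{3/7}\{P_0(K_n)-\rho\}.$$
Let $X_n(s)$ be any one of them.

By (15), $X_n(s)$ has a limit in distribution for almost every $s$, and the limits at two distinct points are independent. By Theorem 3.2, the four limits have means
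$$(1,\ 8,\ 8\pi,\ 0)\times q\lim n^{4/7}\gamma h^2.$$
The third entry uses the independence of $W_0-\pi W$ and $W$.

Truncate $X_n$ at a fixed level $M$. By dominated convergence of first and second moments, the integral of the truncated variable converges in probability to the integral of its limiting mean.

By Lemma A.5, w.h.p. $|X_n(s)|\le CH_n(s)^{5/2}$, and $\int H_n(s)^5ds=O_p(1)$. So the truncation error is $O_p(1)/M$. Thus $\int X_n(s)\,ds$ converges to the integral of the displayed mean.

By Fubini's theorem, $\int X_n(s)\,ds$ is the contribution of the whole chart, multiplied by $n^{4/7}$ in the first three cases and by $n^{2/7}$ in the fourth. The two end terms are $O_p(n^{-1/7})$, again by Lemma A.5.

Finally, put $J=(1+u_*'^2)^{1/2}$, so that $u_*''=\kappa J^3$ and $\gamma=|\nabla g|/J$. Then
$$\gamma h^2\,ds=\kappa^{2/7}v_n^{4/7}|\nabla g|^{-1/7}J\,ds,$$
which is the integrand in $D_n$ times arc length.

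*Step 3: the rest of the boundary.* Fix $\epsilon>0$. Choose a disk so large that the unit squares meeting its complement have $\Sigma\le\epsilon$. Choose finitely many disjoint lower and upper charts such that the remaining boundary in the disk has $\int\kappa^{1/3}\le\epsilon$. Let $S$ be the union of thin strips, with vertical sides, around these charts.

Cut the remaining arcs into short pieces. A piece of length $l$ lies in the interior of a rectangle whose area exceeds $Cl^3\max\kappa$ by an arbitrarily small amount. For fine enough pieces, these rectangles have $\Sigma\le C\epsilon$.

Let $B$ be the union of the rectangles and squares, with $S$ removed. By convergence of the boundaries, $K_n\triangle K_*\subset S\cup B$ w.h.p. On the event $\Delta(K_n)\le Mn^{-4/7}$, (9) bounds $n^{4/7}|N_B(K_n)|$ by a variable with mean at most
$$CM^{1/8}\epsilon^{3/4}+o(1).$$
The same bound holds for its control part.

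Now splice $K_n$ into $K_*$ at the ends of each chart. By (8), the resulting convex set $K^\circ$ satisfies
$$L(K^\circ)-L(K_*)=N_S(K_n)-\Delta_S(K_n)+O_p(n^{-5/7}),$$
where subscripts denote restriction. Since $L(K_n)\ge L(K^\circ)-o_p(n^{-4/7})$, we obtain
$$\Delta_B(K_n)\le N_B(K_n)+o_p(n^{-4/7}).$$
By (11), also $P_0\{(K_n\triangle K_*)\cap B\}\le C\Delta_B(K_n)^{1/2}$.

All four normalized contributions from $B$ therefore vanish in probability as $n\to\infty$ and then $\epsilon\to0$. Let the charts exhaust $\{\kappa>0\}$ up to a set of length zero. By Step 2 and tightness of $n^{4/7}\Delta(K_n)$, the integral defining $D_n$ is finite. It is positive by Condition 3. On the boundary $v_n=\lambda p_0(\lambda/n_0+1/n_1)$, so $n^{4/7}D_n$ converges. Adding the contributions completes the proof. ∎

### Proof of Theorem 3.4

Lemma C.1 applies to $\tilde K$. With Lemma A.2, it shows that the control count of $\tilde K$ is $m+o_p(n^{5/7})$. By Lemma A.4(ii), w.h.p. some convex set $K'$ has exactly $m$ controls and
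$$L(K')\ge L(\tilde K)-o_p(n^{-4/7}).$$
Since $K'$ is feasible in (1),
$$L(\tilde K)\ \ge\ L(\hat K)\ \ge\ \lambda m/n-\hat P_1(\hat K)\ \ge\ L(K').$$
All four quantities thus agree up to $o_p(n^{-4/7})$.

So Lemma C.1 applies to $\hat K$ as well, and $\hat P_0(\hat K)=\rho+o_p(n^{-4/7})$. Now (2) gives
$$\hat\phi=1-\lambda\rho+L(K_*)+8D_n-D_n+o_p(n^{-4/7}),$$
which is (4). For (5), use
$$(\hat P_0-P_0)(\hat K)=(\hat P_0-P_0)(K_*)+N_0(\hat K)/\lambda.\qquad∎$$

### Proof of Theorem 3.3

It remains to show that, for $\hat K$, $\Lambda_{n,R}\to0$ in probability at the given point. Fix $R$ and $\epsilon>0$. By (12), w.h.p. every modification in $B_R$ changes the control count by at most $A_Rn^{4/7}$, for a constant $A_R$.

Take a nearby chart that does not contain the point. With the constants of Lemma A.4(i), put $\eta=A_R/(cr)$. Choose $r$ so large that the lemma applies and $C\eta^2r<\epsilon$. The event
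$$\|W\|_{Cr^2}<\epsilon,\qquad\max_{[-r,r]}|\mathbb U|<\eta$$
is defined by open conditions. It has positive probability $p$, by (14) with $\delta=\eta/3$ and $\varepsilon\le\eta/(3r^2)$.

By Lemma C.1, along a further subsequence of any given one, (15) holds at almost every point of this chart. Choose $J$ such points. With limiting probability at least $1-(1-p)^J$, the pair $(W_n,w_n)$ satisfies both inequalities at one of them.

At that point, Lemma A.4(i) undoes any of the above count changes at a loss of at most $3\epsilon$. The units at the two points are comparable, so (6) gives $\Lambda_{n,R}\le C\epsilon$. Since $J$ and $\epsilon$ are arbitrary, (15) applies at the given point. ∎

### Proof of Corollary 4.1

Apply (4) to the full sample and to each half. The two half-sample versions of $G(K_*)$ average exactly to the full-sample one. Halving the sample sizes multiplies $D_n$ by $2^{4/7}$. Hence $\hat D=D_n+o_p(n^{-4/7})$, and both claims follow from Theorem 3.4. ∎
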